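# Best Fit Subspaces of Small Codimension for the L1-norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the time needed to approximate the $\ell_1$-norm best fit subspace of codimension $k$, that is, the $(m-k)$-dimensional subspace of $\mathbb{R}^m$ minimizing the sum of $\ell_1$-distances to $n$ given points. For $k=1$ the problem is solved exactly by $m$ regressions. For every fixed $k\ge2$ we give a $(1+\varepsilon)$-approximation whose running time is a polynomial of degree $O(\varepsilon^{-(k-1)/2})$, and we prove under Gap-ETH that this degree is optimal up to a constant factor. For every fixed approximation ratio $\alpha>1$, however large, we show under the same hypothesis that the optimal degree is $2^{\Theta(k)}$. Slightly weaker forms of both lower bounds hold under ETH. For unrestricted $k$ we give a polynomial time $O(k^2)$-approximation, as well as a $(1+\varepsilon)$-approximation with exponent $\mathrm{poly}(k/\varepsilon)\log m$.

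**Keywords:** approximation schemes, hyperplane fitting, low rank approximation, polytope approximation, regression

## 1. INTRODUCTION

Fitting a subspace under the $\ell_1$-norm is a standard robust alternative to principal component analysis. Given the rows of an $n\times m$ matrix $A$, one seeks a subspace of prescribed dimension $r$ minimizing the sum of their $\ell_1$-distances to it. Equivalently, one seeks the nearest matrix of rank at most $r$ in the entrywise $\ell_1$-norm. This is NP-hard already for $r=1$ [14].

The case $r=m-1$ is an exception. All points can be projected onto a hyperplane along the same coordinate axis [21], so a best hyperplane is found by regressing each column of $A$ on the others [8]. Sohler and Woodruff [25, Section 6] combined this observation with their subspace embedding to fit a hyperplane up to a factor $1+\varepsilon$ in one pass and $n\cdot\mathrm{poly}(m\varepsilon^{-1}\log n)$ time. See [11] for a faster offline algorithm.

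A hyperplane expresses one approximate linear relation among the variables. Suppose we want $k$ relations. *How many convex programs must replace the $m$ regressions, as a function of $k$ and of the accuracy?*

Earlier work says little about this. The heuristic of [9] removes one hyperplane at a time. Algorithms with guarantees are designed for small $r$. They achieve ratio $\mathrm{poly}(r)\log m$ in polynomial time [26], ratio $1+\varepsilon$ in time $n^{\mathrm{poly}(r/\varepsilon)}$ for polynomially bounded integer entries [5], or ratio $1+\varepsilon$ in time $2^{\mathrm{poly}(r/\varepsilon)}+\mathrm{poly}(nm)$ with output rank $3r$ [20]. At $r=m-k$, either the ratio is polynomial in $m$ or the time is exponential in $m$. The hardness results of [5] for $\ell_p$, $1<p<2$, come from the hyperplane case, which is easy for $p=1$. Gillis and Vavasis [14] ask about exact optimization in codimension two. To our knowledge, the tradeoff between time, accuracy and codimension has not been studied.

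### 1.1 Our Contributions

Let $L$ be the bit length of $A$. A subspace of codimension $k$ defines a quotient of $\ell_1^m$ whose unit ball is a $k$-dimensional polytope. The problem becomes a linear program once we guess enough vertices to approximate this polytope. Our main results say that the cost of this guessing cannot be avoided.

**The dependence on the accuracy.** For fixed $k$ we give a $(1+\varepsilon)$-approximation in time $(m/\varepsilon)^{O(\varepsilon^{-(k-1)/2})}\mathrm{poly}(L)$ (Theorem 6). Under Gap-ETH, for every $k\ge 2$ and every sufficiently small fixed $\varepsilon$, time $L^{\Omega(\varepsilon^{-(k-1)/2})}$ is necessary (Theorem 9). Thus the optimal exponent has the same order as the number of vertices needed to approximate a $k$-dimensional Euclidean ball. Lower bounds of this type for approximation schemes go back to Marx [23].

**The dependence on the codimension.** Every constant ratio greater than $1$ is achievable in time $L^{2^{O(k)}}$. Under Gap-ETH, ratio $\alpha$ requires time $L^{2^{\Omega(k/\alpha^4)}}$ for large $k$ (Theorem 13). So even a $100$-approximation takes time doubly exponential in the codimension, whereas the known dependence on the dimension is only $2^{\mathrm{poly}(r)\log n}$ [5].

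**Growing codimension.** For all $k$, polynomially many $\ell_1$-regressions give a $3k^2$-approximation (Theorem 16). Under Gap-ETH, a ratio polynomial in $k$ is unavoidable even in time $f(k)\,\mathrm{poly}(L)$. We also obtain ratio $1+\varepsilon$ in time $L^{\mathrm{poly}(k/\varepsilon)\log m}$.

We do not determine the exact power of $\alpha$ in the second result, or of $k$ in the third.

### 1.2 Roadmap

Section 2 collects the tools we use, and Section 3 gives the approximation scheme. Sections 4 and 5 prove that its dependence on $\varepsilon$ and on $k$ is optimal. Section 6 treats growing codimension.

## 2. PRELIMINARIES

The rows of the rational matrix $A$ are $a_1,\dots,a_n$. We write $\mathrm{OPT}$ for the minimum of $\sum_i\mathrm{dist}_1(a_i,F)$ over linear subspaces $F$ of codimension $k$. We assume $m\ge2$ and $0<\varepsilon\le 1/2$, and write $|x|$ for the Euclidean norm.

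For an origin-symmetric convex body $K$, let $\|\cdot\|_K$ be the norm with unit ball $K$. For a linear functional $\varphi$, let $h_K(\varphi)=\max_{x\in K}\varphi(x)$, so that $|\varphi(x)|\le h_K(\varphi)\|x\|_K$. For a matrix $W$ with columns $w_j$, let $K(W)=\mathrm{conv}\{\pm w_j\}$, and let $W_S$ consist of the columns indexed by $S$.

**Lemma 1.** *If $W\in\mathbb{R}^{k\times m}$ has rank $k$, the cost of the subspace $\ker W$ is*
$$\mathrm{cost}(W)=\sum_i\|Wa_i\|_{K(W)}.$$

*Proof.* We have $\mathrm{dist}_1(a,\ker W)=\min\{\|y\|_1:Wy=Wa\}$, and $K(W)$ is the image of the unit ball of $\ell_1^m$. ∎

Call $W$ *normalized* if its columns include $e_1,\dots,e_k$ and all its entries lie in $[-1,1]$. In this case $\|x\|_\infty\le\|x\|_{K(W)}\le\|x\|_1$. By Cramer's rule, multiplying $W$ by the inverse of a $k\times k$ submatrix of largest absolute determinant normalizes it without changing its kernel.

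**Lemma 2.** *Let $K=K(W)$ be a body. If $\|w_j'-w_j\|_K\le\eta<1$ for all $j$, then $(1-\eta)K\subseteq K(W')\subseteq(1+\eta)K$.*

*Proof.* The two support functions differ by at most $\eta h_K$. ∎

We use the following classical results.

**Theorem 3.** (John, see [3]) *Let $K\subset\mathbb{R}^D$ be a full-dimensional symmetric polytope. After a linear change of coordinates, $K$ lies in the Euclidean unit ball and $I=\sum_u c_uuu^T$. Here $u$ ranges over at most $D^2$ pairwise non-antipodal vertices of length $1$, with $0<c_u\le1$ and $\sum_uc_u=D$.*

**Theorem 4.** *(a)* [24] *The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.*

*(b)* (Urysohn, see [3]) *If $P\subset\mathbb{R}^d$ is a convex body and $g$ is standard Gaussian, then $\mathbf{E}\,h_P(g)=\Omega(d\cdot\mathrm{vol}(P)^{1/d})$.*

*(c)* [7] *For $0<\delta\le1$, a convex body in the unit ball of $\mathbb{R}^k$ is within Hausdorff distance $\delta$ of the convex hull of $O_k(\delta^{-(k-1)/2})$ of its points.*

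**Definition 5 (Gap-3SAT).** *Fix constants $B$ and $\gamma>0$. The input is a 3-CNF formula with $M$ clauses, in which each variable occurs in at most $B$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.*

Gap-ETH [13, 22], in its bounded-occurrence form, states that for some $B,\gamma$ and $c>0$ this problem has no $O(2^{cM})$-time algorithm. By the sparsification lemma [17] and quasilinear-size PCPs [12], the Exponential Time Hypothesis (ETH) implies that for suitable $B,\gamma$ it has no $2^{O(M^{1-\theta})}$-time algorithm for any $\theta>0$.

All our algorithms and reductions are deterministic. The lower bounds extend to randomized algorithms under the randomized hypotheses.

## 3. AN APPROXIMATION SCHEME

**Theorem 6 (Approximation Scheme).** *The best fit subspace of codimension $k$ can be approximated*

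1. *within $1+\varepsilon$ in time $(m/\varepsilon)^{O(\varepsilon^{-(k-1)/2})}\mathrm{poly}(L)$, for fixed $k$;*
2. *within $1+\varepsilon$ in time $m^{2^{O(k)}}\mathrm{poly}(L)$, for fixed $\varepsilon$;*
3. *within $\alpha$ in time $m^{\exp(O(k\alpha^{-2}\log\alpha))}\mathrm{poly}(L)$, for $4\le\alpha\le\sqrt k$.*

Put $\eta=1/\lceil3/\varepsilon\rceil$. A *guess* consists of a set $S\subseteq[m]$ and a matrix $U\in\mathbb{R}^{k\times S}$ whose columns include $e_1,\dots,e_k$. Its linear program, in the unknowns $W$ and $y_i$, is
$$\min\sum_i\|y_i\|_1\quad\text{subject to}\quad Uy_i=Wa_i\ \ (i\in[n]),\qquad\|w_j-u_j\|_\infty\le\eta/k\ \ (j\in S).$$

**Lemma 7 (One Guess).** *Every feasible $W$ has rank $k$, and its cost is at most $(1-\eta)^{-1}$ times the objective value. If $W^*$ satisfies the second group of constraints and $K(W^*)\subseteq\alpha K(W^*_S)$, the optimum is at most $\alpha(1+\eta)\,\mathrm{cost}(W^*)$.*

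*Proof.* For fixed $W$, the least objective value is $\sum_i\|Wa_i\|_{K(U)}$. For $j\in S$ we have $\|w_j-u_j\|_{K(U)}\le\|w_j-u_j\|_1\le\eta$. Lemma 2 gives $(1-\eta)K(U)\subseteq K(W_S)\subseteq(1+\eta)K(U)$, and both claims follow. ∎

Let $\nu(k,\alpha)$ be the least $s$ such that every rank-$k$ matrix $W$ with $k$ rows has a set $S$ of at most $s$ columns with $K(W)\subseteq\alpha K(W_S)$. The next bounds are essentially known. The first is the size of an $\varepsilon$-kernel in the sense of [2], and the third uses Barvinok's tensor argument [6].

**Lemma 8 (Few Vertices).** *We have $\nu(k,1+\varepsilon)=O_k(\varepsilon^{-(k-1)/2})$ and $\nu(k,1+\varepsilon)\le(1+4/\varepsilon)^k$. For $\alpha\ge2$ we have $\nu(k,\alpha)\le\alpha^{4\lceil9k/\alpha^2\rceil}$.*

*Proof.* Normalize $W$, so that $K=K(W)$ lies between the Euclidean balls of radii $1/\sqrt k$ and $\sqrt k$. Theorem 4(c) gives $O_k(\varepsilon^{-(k-1)/2})$ points of $K$ whose hull contains $(1-\varepsilon/2)K$. Each is a convex combination of $k+1$ signed columns. This proves the first bound.

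For the second, take a maximal $\varepsilon/2$-separated set of columns in the norm $\|\cdot\|_K$. Comparing volumes bounds its size, and Lemma 2 shows that its symmetric hull contains $(1-\varepsilon/2)K$.

For the third, put $q=\lceil9k/\alpha^2\rceil$. The tensors $w_j^{\otimes q}$ span a space of dimension
$$D\le\binom{k+q}{q}\le\big(e(1+k/q)\big)^q\le\alpha^{2q}.$$
Theorem 3, applied to their symmetric hull, selects a set $S$ of at most $D^2$ indices. In its coordinates, every functional satisfies $|\varphi|\le\sqrt D\max_u|\langle\varphi,u\rangle|$. Hence $\max_j|\langle w_j,x\rangle|^q\le\sqrt D\max_{j\in S}|\langle w_j,x\rangle|^q$ for all $x$. Take $q$-th roots. ∎

*Proof of Theorem 6.* Given $s\ge\nu(k,\alpha)$, run the following algorithm.

> FITSUBSPACE$(A,k,s,\varepsilon)$
> 1. List all guesses with $|S|=\min\{m,s+k\}$ whose entries are multiples of $\eta/k$ in $[-1,1]$.
> 2. Solve the linear program of each guess.
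> 3. Return $\ker W$ for a solution of least objective value.

Let $W^*$ be optimal and normalized. Some listed $S$ contains both its identity columns and the columns supplied by the definition of $\nu$. Rounding $W_S^*$ gives a listed guess. By Lemma 7 the ratio is at most $\alpha(1+\eta)/(1-\eta)\le\alpha(1+\varepsilon)$. The time is $m^{s+k}(k/\varepsilon)^{O(ks)}\mathrm{poly}(L)$. The three statements follow from Lemma 8 and $k\le m$, after rescaling $\varepsilon$ or $\alpha$ by a constant. ∎

## 4. THE DEPENDENCE ON THE ACCURACY

**Theorem 9 (Optimal Exponent).** *Fix $k\ge2$. Under Gap-ETH there is a $c_k>0$ such that, for every sufficiently small fixed $\varepsilon$, no $(1+\varepsilon)$-approximation in codimension $k$ runs in time $O(L^{c_k\varepsilon^{-(k-1)/2}})$. Under ETH, for every $\theta>0$, no approximation scheme runs in time $\exp(\varepsilon^{-O(1)})\cdot L^{O(\varepsilon^{-(k-1)/2+\theta})}$.*

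Both of our reductions use the following intermediate problem. A *system* has variables taking values in $\mathbb{R}^k$, and three lists of homogeneous linear forms in these variables, with rational scalar coefficients. The lists are called *equations*, *generators* and *tests*.

An assignment is *admissible* if the equations vanish and the generators span $\mathbb{R}^k$. Its body $K$ is the symmetric convex hull of the generators, and its cost is the sum of the $K$-norms of the tests. Let $\mathrm{val}$ be the infimum of the cost. We require that, modulo the equations, every variable is a linear combination of tests.

**Lemma 10 (Systems to Matrices).** *Given a system and rationals $C,\eta>0$, one can construct in polynomial time a matrix $A$ with $\min\{\mathrm{val},C\}-\eta\le\mathrm{OPT}\le\mathrm{val}$.*

*Proof.* Express the variables through the tests, and let $\lambda\ge1$ bound the absolute values of the coefficients. For every variable $z$, add the generator $z/(2\lambda C)$. This cannot increase $\mathrm{val}$. In an assignment of cost at most $C$, the new generators have norm at most $1/2$, so deleting them leaves $K$ unchanged. Hence $\min\{\mathrm{val},C\}$ is unchanged.

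The generators now determine the variables. Write them as the columns of a matrix $W$. The matrices arising from solutions of the equations are exactly those with $WH=0$, for a rational orthogonal projection $H$. The tests have the form $Wa_i$. Let $A$ have the rows $a_i$ and the rows $\omega He_j$, for a large number $\omega$. Then $\mathrm{OPT}\le\mathrm{val}$.

Conversely, suppose $\mathrm{cost}(W)=\mathrm{OPT}\le C$. Put $\theta=C/\omega$ and $W'=W(I-H)$, so that $W'H=0$. The rows $\omega He_j$ ensure that $\|w_j'-w_j\|_{K(W)}\le\theta$. By Lemma 2, $W'$ is admissible, and its cost in the system is at most
$$\frac{\mathrm{OPT}+\theta\sum_i\|a_i\|_1}{1-\theta}.$$
This is at most $\mathrm{OPT}+\eta$ for an $\omega$ of polynomial bit length. ∎

In a *free game* [1], Alice and Bob receive independent uniform questions $a,l\in[t]$. They return answers $\sigma,\tau$ from finite nonempty sets depending on their questions. They lose if $(a,\sigma)$ belongs to a specified set $R(l,\tau)$. Let $\mathrm{loss}$ be the least losing probability of a pair of strategies. Private randomness does not reduce it.

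We place Bob's questions at $t$ points on a paraboloid. Each answer is a generator near its question, pushed inward in proportion to its losing probability. Curvature permits a displacement of order $t^{-2/(k-1)}$ before different questions interfere.

**Lemma 11 (Games to Systems).** *Let $t=N^{k-1}$ with $N\ge2$ an integer, and put $\rho=1/(8k)$ and $\delta=\rho^2/(16N^2)$. From a free game one can construct in polynomial time a system with $\mathrm{val}\ge2+\delta\cdot\mathrm{loss}/2$. If $\mathrm{loss}=0$, then $\mathrm{val}\le2$.*

*Proof.* Let $u_1,\dots,u_t$ be the points of $(\rho/N)\{N,\dots,2N-1\}^{k-1}$, and let $u_0=0$. Then $\rho\le|u_l|\le1/4$ for $l\ge1$, and $|u_l-u_{l'}|^2\ge16\delta$ for $l\ne l'$. In $\mathbb{R}\times\mathbb{R}^{k-1}$ define
$$p_l=(1-|u_l|^2,\,u_l),\qquad\varphi_u(x,y)=x+2\langle u,y\rangle.$$
The points $p_0,\dots,p_t$ span $\mathbb{R}^k$, and
$$\varphi_u(p_l)=1+|u|^2-|u-u_l|^2.\tag{1}$$

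The variables are the columns of a $k\times k$ matrix $T$, and a vector $z_j$ for each question-answer pair $j=(a,\sigma)$ of Alice. The system is:

- *Equations:* $\sum_\sigma z_{a,\sigma}=Tp_0/t$ for each $a$.
- *Generators:* $Tp_0$, and $v_{l,\tau}=Tp_l-\delta\sum_{j\in R(l,\tau)}z_j$ for each pair $(l,\tau)$ of Bob.
- *Tests:* all $z_j$, and $Tp_l/t$ for $l\in[t]$.

Modulo the equations, the tests determine all variables. If $\mathrm{loss}=0$, take $T=I$, let $z_j=p_0/t$ on Alice's winning answers, and set the other $z_j$ to zero. Every $p_l$ is then a generator, so the cost is at most $2$.

For the lower bound it suffices to consider an admissible assignment of cost at most $3$.

*The body is nearly fixed.* Since $\sum_j\|z_j\|_K\le3$, we have $\|v_{l,\tau}-Tp_l\|_K\le3\delta\le1/4$. Lemma 2 gives $\frac34K\subseteq\mathrm{conv}\{\pm Tp_l:0\le l\le t\}$. So $T$ is invertible, and we may change coordinates to make $T=I$.

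For $|u|\le1/4$, equation (1) gives $\varphi_u(p_l)\in[13/16,17/16]$. Hence $h_K(\varphi_u)\le2$ and
$$|\varphi_u(v_{l,\tau})-\varphi_u(p_l)|\le6\delta.\tag{2}$$
In particular, $\varphi_u$ is positive on all generators, and $h_K(\varphi_u)$ is its largest value on one of them.

*The $z_j$ encode a strategy.* If $|u|\le\rho/4$ and $l\ge1$, then $\varphi_u(p_l)\le1-|u_l|^2/2\le1-8\delta$. By (2), $h_K(\varphi_u)=\varphi_u(p_0)=1$. Writing $z_j=(x_j,y_j)$ and maximizing over such $u$, we obtain $\|z_j\|_K\ge|x_j|+\rho|y_j|/2$.

Let $x_j^+$ and $x_j^-$ be the positive and negative parts of $x_j$, and put
$$\Delta=2\sum_jx_j^-+\tfrac12\sum_j|y_j|.$$
The equations give $\sum_jx_j=1$, so
$$\sum_j\|z_j\|_K\ge1+\rho\Delta.\tag{3}$$

For each $a$, scale the numbers $x_{a,\sigma}^+$ down to have sum $1/t$, and call the results $\pi_{a,\sigma}$. The distribution $\pi$ describes a randomized strategy for Alice, and $\sum_j|x_j-\pi_j|=2\sum_jx_j^-$. Therefore
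$$\sum_j|\varphi_u(z_j)-\pi_j|\le\Delta\qquad\text{for }|u|\le1/4.\tag{4}$$
The numbers $r_l=\min_\tau\pi(R(l,\tau))\in[0,1]$ have average at least $\mathrm{loss}$.

*Each question pays for its loss.* Fix $l\ge1$, and put $\varphi=\varphi_{u_l}$ and $b=\varphi(p_l)\in[1,2]$. By (4), $\varphi(v_{l,\tau})\le b-\delta(r_l-\Delta)$ for every $\tau$. By (1) and (2), $\varphi$ is at most $b-10\delta$ on every other generator. It follows that
$$\|p_l\|_K\ge\frac{b}{b-\delta(r_l-\Delta)}\ge1+\frac{\delta(r_l-\Delta)}b\ge1+\frac{\delta r_l}2-\delta\Delta.$$
Average over $l$ and add (3). The cost is at least $2+\delta\cdot\mathrm{loss}/2+(\rho-\delta)\Delta$, and $\rho\ge\delta$. ∎

The games we need come from a deterministic form of birthday repetition [1].

**Lemma 12 (Formulas to Games).** *Suppose $t^{B+2}\le M$. In time $2^{O(M/t)}$ one can either decide a Gap-3SAT instance or construct a free game with $t$ questions per player. The game has $\mathrm{loss}=0$ if the formula is satisfiable, and $\mathrm{loss}\ge\gamma/(7B)$ otherwise.*

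*Proof.* Split the clauses evenly into $t$ blocks. Let $U_l$ be the set of variables in block $l$, so $|U_l|\le6M/t$. Classify the variables by the set of blocks in which they occur. There are at most $t^B$ classes. Distribute each class evenly among sets $V_1,\dots,V_t$. Then
$$|U_l\cap V_a|\le6M/t^2+t^B\le7M/t^2,\qquad |V_a|\le7M/t.$$

Alice answers with an assignment to $V_a$. Bob answers with an assignment to $U_l$ satisfying block $l$; if none exists, we reject the formula. They lose if they disagree on a variable. A satisfying assignment gives $\mathrm{loss}=0$.

Otherwise Alice's answers form an assignment violating at least $\gamma M$ clauses. Each violated clause in block $l$ contains a variable, in some $V_a$, on which Bob's answer disagrees with hers. Charge the clause to the losing pair $(a,l)$. No pair is charged more than $7BM/t^2$ times, so at least $\gamma t^2/(7B)$ pairs lose. ∎

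*Proof of Theorem 9.* Put $\gamma'=\gamma/(7B)$. Choose the largest $N$ for which $\varepsilon<\delta\gamma'/8$, so that $t=N^{k-1}=\Theta_k(\varepsilon^{-(k-1)/2})$. Apply Lemmas 12, 11 and 10, the last with $C=3$ and $\eta=\delta\gamma'/4$.

In time $2^{O(M/t)}$ we obtain a matrix with $\mathrm{OPT}\le2$ if the formula is satisfiable, and $\mathrm{OPT}\ge2+\delta\gamma'/4$ otherwise. The cost of a subspace can be evaluated by linear programming, so a $(1+\varepsilon)$-approximation separates the two cases.

An algorithm with time $O(L^{ct})$ would therefore decide Gap-3SAT in time $2^{O(cM+M/t)}$. For small enough $c$ and $\varepsilon$ this contradicts Gap-ETH. For the second statement, take $\varepsilon=M^{-\kappa}$ with $\kappa>0$ so small that $t^{B+2}\le M$ and the prefactor $\exp(\varepsilon^{-O(1)})$ is $2^{O(\sqrt M)}$. The total time is $2^{O(\sqrt M+M/t+M^{1-\kappa\theta})}$, contradicting ETH. ∎

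## 5. THE DEPENDENCE ON THE CODIMENSION

**Theorem 13 (Every Constant Ratio).** *Under Gap-ETH there are constants $c,C>0$ such that, for all fixed $\alpha\ge1$ and $k\ge C\alpha^4\log(2\alpha)$, no $\alpha$-approximation in codimension $k$ runs in time $O(L^{2^{ck/\alpha^4}})$. Under ETH, for every constant $\alpha$, no $\alpha$-approximation runs in time $\exp(2^{O(k)})\cdot L^{2^{o(k)}}$.*

In particular, Gap-ETH excludes ratio $o((k/\log k)^{1/4})$ in time $f(k)\,\mathrm{poly}(L)$, for every $f$.

A satisfying assignment will let us add the $2^k$ vertices of a small cube to a cross-polytope. For an unsatisfiable formula, only a small number of extra vertices can be added cheaply. Since we allow a large ratio, we can no longer force the body into a prescribed shape. The next lemma shows that a small number of extra vertices cannot help, wherever they are placed.

**Lemma 14 (Few Extra Vertices).** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $T$ be a $k\times k$ matrix with columns $T_a$, and let $K=\mathrm{conv}\{\pm T_a,\pm v_i:a\in[k],\,i\in I\}$ be a body. Suppose each $v_i$ is a combination, with coefficients in $[-1,1]$, of a common list of vectors $\xi_j$ with $\sum_j\|\xi_j\|_K\le\Lambda$. If $\Lambda\ge1$, $k\ge16\Lambda^2$ and $|I|\le e^{k/(16\Lambda^2)}$, then a uniform $p\in\{\pm1\}^k$ satisfies*
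$$\mathbf{E}\,\|Tp\|_K\ge c_1k.$$

*Proof.* Put $K$ in the position of Theorem 3, so that $\sum_j|\xi_j|\le\Lambda$. Define $Q=\Lambda\sum_j\xi_j\xi_j^T/|\xi_j|$, omitting zero vectors. Then $\mathrm{tr}\,Q\le\Lambda^2$, and Cauchy-Schwarz gives
$$\langle\varphi,v_i\rangle^2\le\varphi^TQ\varphi\qquad\text{for all }\varphi\text{ and }i.\tag{5}$$

Let $G$ be the part of John's decomposition contributed by vertices of the form $\pm v_i$. Summing over these vertices and using (5), we get
$$\mathrm{tr}\,G=\sum c_u\langle u,u\rangle^2\le\sum c_u\,u^TQu=\mathrm{tr}(QG)\le\Lambda^2,$$
since the eigenvalues of $G$ are at most $1$. The other vertices in the decomposition have the form $\pm T_a$ and weights at most $1$. Thus $|T^T\varphi|^2\ge|\varphi|^2-\varphi^TG\varphi$.

Let $E$ be spanned by the eigenvectors of $Q+G$ with eigenvalue at most $4\Lambda^2/k$. As $\mathrm{tr}(Q+G)\le2\Lambda^2$, its dimension $d$ is at least $k/2$. For $\varphi\in E$ we obtain
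$$|\varphi|^2\le2|T^T\varphi|^2,\qquad\langle\varphi,v_i\rangle^2\le\frac{8\Lambda^2}k|T^T\varphi|^2.\tag{6}$$
In particular, $T^T$ is injective on $E$. Consider
$$P=\{T^T\varphi:\varphi\in E,\ h_K(\varphi)\le1\}\subseteq[-1,1]^k.$$
Then $\|Tp\|_K\ge h_P(p)$ for all $p$.

We bound the volume of $P$ by Gluskin's method [15]. Inside the $d$-dimensional space $T^TE$, the set $P$ is an intersection of symmetric slabs. The $T_a$ give $k$ slabs of half-width at least $1$. By (6), the $v_i$ give $|I|$ slabs of half-width at least $\sqrt{k/8}/\Lambda$. By Theorem 4(a), the Gaussian measure of $P$, and hence its $d$-dimensional volume, is at least
$$(2/3)^k\big(1-e^{-k/(16\Lambda^2)}\big)^{|I|}\ge(2/3)^k/4\ge4^{-d}.$$
Theorem 4(b) now gives $\mathbf{E}\,h_P(g)\ge c_2k$ for a standard Gaussian $g\in\mathbb{R}^k$ and an absolute $c_2>0$.

Choose a constant $\lambda\ge1$ with $\mathbf{E}(|g_1|-\lambda)^+\le c_2/2$, and let $\bar g$ be $g$ with its coordinates clipped to $[-\lambda,\lambda]$. Since $P$ lies in the cube, $\mathbf{E}\,h_P(\bar g)\ge c_2k/2$. Independent randomized rounding produces a uniform sign vector $p$ with $\mathbf{E}[\lambda p\mid\bar g]=\bar g$. By Jensen's inequality, $\mathbf{E}\,h_P(p)\ge c_2k/(2\lambda)$. ∎

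As in [10], we group the clauses using a disperser.

**Lemma 15.** *Let $C_0=\lceil\ln(4/\gamma)\rceil$. Suppose $t$ is sufficiently large, $1\le b\le t$ is an integer, and $M\ge t^2$. In time $2^{O(t^3)}+\mathrm{poly}(M)$ one can find $t$ sets of at most $4M/b$ clauses each, such that any $C_0b$ of the sets together miss fewer than $\gamma M$ clauses.*

*Proof.* Split the clauses into $t^2$ cells of size at most $2M/t^2$. Put each cell in each set independently with probability $1/b$. By Chernoff bounds, a given set receives more than $2t^2/b$ cells with probability at most $e^{-t/3}$. A given family of $C_0b$ sets misses at least $\gamma t^2/2$ cells with probability at most $e^{-\gamma t^2/12}$. There are at most $2^t$ families, so a good choice exists. Find it by exhaustive search. ∎

*Proof of Theorem 13.* Set
$$\beta=\lceil5\alpha/c_1\rceil,\quad\Lambda=3\beta^2,\quad t=2^k,\quad b=\Big\lfloor\frac{e^{k/(16\Lambda^2)}}{C_0\Lambda}\Big\rfloor,\quad r=C_0b.$$
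For suitable $c$ and all sufficiently large $C$, we have $k\ge16\Lambda^2$ and $b\ge2^{2ck/\alpha^4}$. Also $\beta^2\le t$ and $r\Lambda\le e^{k/(16\Lambda^2)}<t$.

List the sign vectors as $p_1,\dots,p_t\in\{\pm1\}^k$, and take the clause sets of Lemma 15. Let $U_l\subseteq[3M]$ index the variables of the $l$-th set. An *answer* is a pair $(l,\tau)$, where $\tau\in\{0,1\}^{U_l}$ satisfies that set.

We check consistency by fingerprints, in the spirit of [18]. Choose a prime $q\in[100Mt^3,200Mt^3]$. For $h\in\mathbb{F}_q$, define $f_h(l,\tau)\in\mathbb{F}_q^t$ by
$$f_h(l,\tau)_{l'}=\sum_{s\in U_l\cap U_{l'}}\tau(s)h^s.$$
Two different assignments to $U_l\cap U_{l'}$ give the same sum for at most $3M$ values of $h$. A *table* $\Gamma$ is a symmetric $t\times t$ matrix over $\mathbb{F}_q$, with rows $\Gamma_l$.

*The system.* For every $a\in[k]$ there is a variable $T_a$, a variable $y^a_{l,\tau}$ for each answer, and a variable $z^a_{h,\Gamma}$ for each $h$ and each table.

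- *Equations:* for all $a,h,l$ and $f\in\mathbb{F}_q^t$,
$$\sum_{\Gamma:\,\Gamma_l=f}z^a_{h,\Gamma}=\sum_{\tau:\,f_h(l,\tau)=f}y^a_{l,\tau}.$$
- *Generators:* all $T_a$, and all $v_{l,\tau}=\frac\beta k\sum_ap_l(a)\,y^a_{l,\tau}$.
- *Tests:* all $y^a_{l,\tau}/(kt)$, all $z^a_{h,\Gamma}/(kq)$, and all $\beta Tp_l/(kt)$.

Every variable is a linear combination of tests.

*Satisfiable formulas.* Let $\tau_l$ be the restrictions of a satisfying assignment. For each $h$, the rows $f_h(l,\tau_l)$ form a table $\Gamma(h)$. Put $T_a=y^a_{l,\tau_l}=z^a_{h,\Gamma(h)}=e_a$, and set all other variables to zero. The equations hold, and each $\beta p_l/k$ is a generator. Each of the three groups of tests costs at most $1$, so $\mathrm{val}\le3$.

*Unsatisfiable formulas.* We show that $\mathrm{val}\ge c_1\beta$. It suffices to consider an admissible assignment of cost at most $\beta$. Let $I^*$ be the set of answers $i$ with $\|v_i\|_K=1$, and choose $I\subseteq I^*$ of size $\min\{|I^*|,t\}$. For $i=(l,\tau)\in I$, define
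$$\mathrm{err}_i(h)=\sum_{\tau'\ne\tau:\ f_h(l,\tau')=f_h(l,\tau)}v_{l,\tau'}.$$
We claim that some $h$ has all of the following properties:

1. $\sum_{a,\Gamma}\|z^a_{h,\Gamma}\|_K\le2\beta k$.
2. Whenever $(l,\tau),(l',\tau')\in I$ disagree on a variable, $f_h(l,\tau)_{l'}\ne f_h(l',\tau')_l$.
3. $\sum_{i\in I}\|\mathrm{err}_i(h)\|_K\le1$.

Choose $h$ uniformly. By the second group of tests and Markov's inequality, property 1 fails with probability at most $1/2$. Property 2 fails with probability at most $3Mt^2/q\le0.03$. For property 3, the first group of tests gives $\sum_{l,\tau}\|v_{l,\tau}\|_K\le\beta^2t$. The $l$-th entry of $f_h(l,\tau)$ fingerprints all of $\tau$, so each $\tau'\neq\tau$ collides with it with probability at most $3M/q$. The sum in property 3 therefore has expectation at most $3M\beta^2t^2/q\le0.03$. Markov's inequality and a union bound prove the claim.

Fix such an $h$. For $i=(l,\tau)\in I$, the equations give
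$$v_i=\sum_a\ \sum_{\Gamma:\,\Gamma_l=f_h(l,\tau)}p_l(a)\,\frac\beta kz^a_{h,\Gamma}\ -\ \mathrm{err}_i(h).\tag{7}$$
Let the list $\xi_j$ consist of the vectors $\frac\beta kz^a_{h,\Gamma}$ and $\mathrm{err}_i(h)$. By properties 1 and 3, $\sum_j\|\xi_j\|_K\le2\beta^2+1\le\Lambda$.

Consider the members of $I$ whose sums (7) use a given table. By symmetry of the table and property 2, they are pairwise consistent, and in particular they have distinct indices $l$. If there were $r$ of them, they would combine into an assignment violating fewer than $\gamma M$ clauses. Thus each $\xi_j$ occurs in at most $r$ of the sums (7), and
$$|I|=\sum_{i\in I}\|v_i\|_K\le r\Lambda<t.$$
Consequently $I=I^*$. Generators of norm less than $1$ are not vertices, so $K=\mathrm{conv}\{\pm T_a,\pm v_i:a\in[k],\,i\in I\}$. By Lemma 14, the third group of tests costs at least $c_1\beta$.

*Running time.* Apply Lemma 10 with cost bound $\beta$ and error $1$. We obtain $\mathrm{OPT}\le3$ in the satisfiable case, and $\mathrm{OPT}\ge c_1\beta-1>3\alpha$ otherwise. The construction time and $L$ are both $2^{O(M/b+t^3\log M)}$.

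For fixed $k$, an $\alpha$-approximation with time $O(L^{\sqrt b})$ decides Gap-3SAT in time $2^{O(M/\sqrt b)+o(M)}$. The constant in the $O$-notation is independent of $k$ and $\alpha$. Taking $C$ large makes $b$ large enough to contradict Gap-ETH, and $\sqrt b\ge2^{ck/\alpha^4}$.

For the ETH statement, take $k=\lfloor\kappa\log_2M\rfloor$ with $\kappa>0$ sufficiently small. Then $b=M^{\Omega(1)}$, and the construction time and $L$ are $2^{O(M^{1-\theta})}$ for some $\theta>0$. Moreover, $\exp(2^{O(k)})=2^{O(\sqrt M)}$ and $2^{o(k)}=M^{o(1)}$. The resulting algorithm contradicts ETH. ∎

## 6. GROWING CODIMENSION

**Theorem 16.** *For every $k$, a $3k^2$-approximation can be computed in time $\mathrm{poly}(L)$, and a $(1+\varepsilon)$-approximation in time $L^{O(k^7\varepsilon^{-2}\log m)}$.*

The first algorithm combines the determinant local search of [4] with the maximal volume principle [16]. The second adds Maurey's sampling argument, used for enumeration as in [19].

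*Proof.* If $\mathrm{rank}\,A\le m-k$, linear algebra finds a subspace of cost zero. Otherwise $\mathrm{OPT}$ is at least the smallest nonzero singular value of $A$, which is at least $2^{-\mathrm{poly}(L)}$. Appending the rows $\zeta e_1,\dots,\zeta e_m$ raises every cost by at most $\zeta m$. Taking $\zeta=\varepsilon2^{-\mathrm{poly}(L)}$, we may assume that $A$ has full column rank, at the price of a factor $1+\varepsilon/10$. Then $P=\{x:\|Ax\|_1\le1\}$ is a polytope.

*Local search.* Maintain a $k\times m$ matrix $X$ with rows in $P$, and a list $J$ of $k$ column indices. Start with the rows $e_j/\|Ae_j\|_1$ for $j\in J=[k]$. A move replaces one row of $X$ by a point of $P$ and one index of $J$ by an index in $[m]$; either may stay unchanged. Perform moves as long as one of them more than doubles $|\det X_J|$.

Once the indices of a move are chosen, the determinant is linear in the new row. Maximizing it over $P$ is an $\ell_1$-regression problem, and we take a maximizer that is a vertex of $P$. All bit lengths remain polynomial, and $|\det X_J|$ stays between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. So the search ends after polynomially many moves.

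At termination, let $\mu$ be the largest absolute entry of $X_J^{-1}$. The corresponding $(k-1)\times(k-1)$ submatrix $Y$, with column set $J'$, satisfies $|\det Y|=\mu|\det X_J|$. Bordering $Y$ with a row $x\in P$ and a column $j$ gives determinant $\det Y\cdot(x_j-\langle c_j,x_{J'}\rangle)$, where $c_j$ does not depend on $x$. Define $(\Pi x)_j=\langle c_j,x_{J'}\rangle$. Since no move is available,
$$\|x-\Pi x\|_\infty\le\frac2\mu\|Ax\|_1\qquad\text{for all }x\in\mathbb{R}^m.\tag{8}$$

The orthogonal complement of an optimal subspace $F$ has dimension $k$, so it contains an $x\ne0$ with $x_{J'}=0$. Since $\mathrm{dist}_1(a_i,F)\ge|\langle a_i,x\rangle|/\|x\|_\infty$, inequality (8) gives $\mathrm{OPT}\ge\mu/2$. On the other hand, $W=X_J^{-1}X$ contains the identity, so
$$\mathrm{cost}(W)\le\sum_i\|Wa_i\|_1\le k^2\mu\le2k^2\,\mathrm{OPT}.$$
This proves the first statement.

*Enumeration.* Let $W^*$ be optimal and normalized, and let $\eta$ be as in Section 3. Each row $x$ of $W^*$ satisfies $\|x\|_\infty\le1$ and $\|Ax\|_1\le\mathrm{OPT}\le k^2\mu$. We construct a short list that approximates every such $x$ within $\eta/k$ in $\ell_\infty$.

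By (8) and linear programming duality, we can compute a matrix $\Phi$ with $x-\Pi x=\Phi Ax$ for all $x$, whose entries are bounded by $2/\mu$. Hence, for a row $x$ as above, $x-\Pi x$ is a convex combination of the $2n$ vectors $\pm k^2\mu\,\Phi e_i$. Their entries are bounded by $2k^2$. By Hoeffding's inequality and a union bound, some average of $O(k^6\varepsilon^{-2}\log m)$ of them is within $\eta/(2k)$ of $x-\Pi x$ in every coordinate. We enumerate all such averages.

It remains to approximate $\Pi x$. Each row $w$ of the matrix $W$ above has $\|Aw\|_1\le k\mu$. By Cramer's rule and local optimality, $\|w\|_\infty\le2$. So (8) gives $\|\Pi w\|_\infty\le4k$. The restrictions $w_{J'}$ include all standard unit vectors, and therefore $\|c_j\|_\infty\le4k$. Enumerating $x_{J'}\in[-1,1]^{k-1}$ on a grid of spacing $\eta/(8k^3)$ thus determines $\Pi x$ within $\eta/(2k)$. The sums of the two approximations form the list.

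Now form every matrix $U$ with $k$ rows from this list, and overwrite $k$ of its columns by $e_1,\dots,e_k$ in every possible way. This gives $(nm)^{O(k^7\varepsilon^{-2}\log m)}$ guesses with $S=[m]$, one of which is entrywise within $\eta/k$ of $W^*$. Lemma 7 with $\alpha=1$, followed by a rescaling of $\varepsilon$, proves the second statement. ∎
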